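\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\edict}{\epsilon_{\mathrm{dict}}}
\newcommand{\ecoeff}{\epsilon_{\mathrm{coeff}}}

\title{A Short Proof that Clustering Learns Sparsely-Used Overcomplete Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Anandkumar and Netrapalli showed that an incoherent overcomplete dictionary can be approximately recovered by clustering correlated samples and taking the top singular vector of each cluster. We give a short, self-contained proof of their theorem, for their algorithm and under their assumptions. It rests on one union bound describing a cluster, one inequality for positive semidefinite matrices, and one upper tail estimate, which we prove in a few lines. The resulting error bound is sharper than the original one. We also give a brief proof of their exact recovery result for binary coefficients.
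\end{abstract}

\section{Introduction}

In dictionary learning one observes only the product
\[
Y=AX,\qquad Y\in\R^{d\times n},\quad A\in\R^{d\times r},\quad X\in\R^{r\times n},
\]
and wants to find the \emph{dictionary} $A$. Every column of the \emph{coefficient} matrix $X$ has $s$ non-zero entries, so every sample combines $s$ dictionary elements. The dictionary may be \emph{overcomplete}, meaning that $r>d$.

One of the first guarantees in the overcomplete case is due to Agarwal, Anandkumar and Netrapalli~\cite{AAN}. Their algorithm joins two samples by an edge when they are well correlated. It tests whether the common neighbors of an edge nearly form a clique, and if so it estimates a dictionary element by their top singular vector. This paper shows that the analysis can be about as simple as the algorithm.

\subsection{Summary of Results}

We reprove the main theorem of~\cite{AAN}, Theorem~2.1 there, with the same sparsity, sample size and success probability. Let $\mu_1$ control the spectral norm of $A$, let the non-zero coefficients have magnitudes in $[m,M]$, and let $n$ be of order $\frac{r}{\alpha^2s}\log\frac d\delta$. The bound of~\cite{AAN} on the squared error of a recovered element is
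\begin{equation}\label{eq:Delta}
\Delta:=\frac{32sM^2}{m^2}\left(\frac{\mu_1}{\sqrt{ds}}+\frac{\mu_1^2}{d}+\frac{s^3}{r}+\alpha^2+\frac{\alpha}{\sqrt s}\right).
\end{equation}
We obtain the bound $4\beta$ for all elements simultaneously, where
\begin{equation}\label{eq:beta}
\beta:=\frac{sM^2}{m^2}\left(\frac{\mu_1^2}{d}+\frac{s^3}{r}+\alpha^2\right)<\frac{\Delta}{32}.
\end{equation}
The first and last terms of~\eqref{eq:Delta} come from a step that our proof does not need.

The original proof uses nine lemmas and two propositions. It also imports a covariance concentration theorem~\cite[Theorem~5.44]{Ver} and the Hoeffding and Chernoff inequalities. Ours uses three lemmas and two propositions, each with a short proof, and imports no concentration or perturbation theorem.

\subsection{Related Works}

\paragraph{Dictionary Learning:}
The algorithm, the model and both theorems are due to~\cite{AAN}. So is the plan of treating one edge at a time and then taking a union bound. Lemma~\ref{lem:graph} below combines their Lemmas~3.1 and~A.1, and the observation that most common neighbors meet a good pair of samples in a single element is their Lemma~3.2. We know of no other proof of their main theorem. The follow-up work~\cite{AAJN} quotes it in order to initialize alternating minimization.

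Arora, Ge and Moitra~\cite{AGM} independently used the correlation graph, and their Lemma~2.3 and Claim~3.1 contain estimates close to those of Section~\ref{sec:graph}. They allow larger sparsity, but they test triples of samples and their sample size includes a term $(r/s)^2\log r$. Later correlation-based methods include reweighted covariance matrices~\cite{AGMM,NW} and iterated averaging~\cite{CMNPT}. These results concern other algorithms and do not contain the theorem proved here. Mu~\cite{Mu} analyzes a graph and SVD procedure of the present kind for matrix tri-factorization.

\paragraph{Matrix Concentration:}
Our tail estimate, Lemma~\ref{lem:tail}, is a rank-one case of the matrix Chernoff bound of Ahlswede and Winter~\cite{AW} and Tropp~\cite{Tro}. Their proofs use the Golden--Thompson inequality and Lieb's concavity theorem, respectively. We give a direct proof so that no difficulty is left inside a citation. It compares the terms of a matrix power one at a time, an idea that appears in the moment bound of Boedihardjo~\cite{Boe}. It then integrates a differential inequality for the trace exponential, as do Mackey et al.~\cite{MJCFT}.

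\subsection{Overview of Techniques}

\paragraph{One description of every cluster:}
Fix two adjacent samples and let $K$ be the set of elements they share. A further sample rarely uses two elements of their combined supports. If it does not, then it is a common neighbor exactly when it uses an element of $K$, which we call its \emph{label}. Labels are uniform on $K$ by symmetry, so two common neighbors are adjacent with probability about $1/|K|$. The test only has to distinguish $1$ from a number at most $1/2$. This replaces the three separate enumerations behind Lemmas~3.2--3.4 of~\cite{AAN}.

\paragraph{Positivity in place of perturbation:}
Let $L\succeq0$ have top unit eigenvector $u$. Let $a$ be a unit vector and $P=I-aa^\top$. Since $L\succeq\|L\|uu^\top$, we have $PLP\succeq\|L\|(Pu)(Pu)^\top$, and therefore
\begin{equation}\label{eq:key}
(a^\top La)\,\|Pu\|^2\le\|PLP\|.
\end{equation}
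Applying this elementary inequality to the second moment matrix of a cluster is the main simplification. We do not have to show that $L$ is close to a rank-one matrix, and the cross terms between $a$ and its orthogonal complement never appear. It is enough that most samples correlate with $a$ and that $\|PLP\|$ is small. The latter is a one-sided bound on a sum of independent positive matrices. The same bound in dimension one analyzes the test.

\section{Method and Guarantees}

\paragraph{Notation:}
The columns of $A$, $X$ and $Y$ are $a_l$, $x_i$ and $y_i$, and $T_i\subseteq[r]$ is the support of $x_i$. We write $x(l)$ for the $l$th entry of $x$, and $\|\cdot\|$ for the Euclidean or spectral norm. Dictionary elements are identifiable only up to sign, so we use $\dist(u,v):=\min(\|u-v\|,\|u+v\|)$, which satisfies the triangle inequality.

\subsection{Clustering procedure and its analysis}

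\subsubsection{Algorithm}

We recall the method of~\cite{AAN}. The \emph{correlation graph} $G$ has vertex set $[n]$, and distinct $i,j$ are adjacent when $|\ip{y_i,y_j}|>\rho$.

\paragraph{Algorithm 1 (DictionaryLearn).}
Start with an empty list $\bar A$. For each edge $\{i,j\}$ of $G$, in any order, do the following.
\begin{enumerate}
\item Let $\hS$ be the set of common neighbors of $i$ and $j$. If Procedure~1 rejects $\hS$, go to the next edge.
\item Compute a top unit singular vector $u$ of $\hL:=\sum_{k\in\hS}y_ky_k^\top$.
\item Append $u$ to $\bar A$ if $\dist(u,b)>2\edict$ for every $b$ already in $\bar A$.
\end{enumerate}

\paragraph{Procedure 1 (UniqueIntersection).}
Form $h=\lfloor|\hS|/2\rfloor$ disjoint pairs from $\hS$, by any rule that looks only at the indices. Accept if more than $61h/64$ of these pairs are edges of $G$, and reject otherwise.

\subsubsection{Assumptions and Main Result}

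\paragraph{Assumptions:}
We keep the numbering of~\cite{AAN}, and state explicitly the independence that is used in their proofs.
\begin{enumerate}
\item[(A1)] \textbf{Normalization:} $\|a_l\|=1$ for all $l$.
\item[(A2)] \textbf{Incoherence:} $|\ip{a_k,a_l}|<\mu:=\mu_0/\sqrt d$ for $k\ne l$.
\item[(A3)] \textbf{Spectral norm:} $\|A\|<\mu_1\sqrt{r/d}$.
\item[(A4)] \textbf{Coefficients:} Given the supports, the non-zero entries of $X$ are independent draws from a zero-mean distribution on $[-M,-m]\cup[m,M]$.
\item[(A5)] \textbf{Sparsity:} The supports $T_i$ are independent uniform $s$-subsets of $[r]$, and
\[
s<c_1\min\left(\sqrt{\frac{m^2\sqrt d}{2M^2\mu_0}},\ \sqrt[3]{\frac r{1536}}\right).
\]
\item[(A6)] \textbf{Sample size:} $n\ge\frac{c_2r}{\alpha^2s}\log\frac d\delta$, where $0<\alpha<1/20$ and $0<\delta<1/n^2$.
\item[(A7)] \textbf{Threshold:} $\rho=m^2/2-s^2M^2\mu$.
\item[(A8)] \textbf{Separation:} $\Delta<\edict^2<1/4$, with $\Delta$ as in~\eqref{eq:Delta}.
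\end{enumerate}
The universal constants are left unspecified in~\cite{AAN}. Here any $c_1\le1/8$ and $c_2\ge4$ will do.

\begin{theorem}[Approximate recovery]\label{thm:main}
Under (A1)--(A8), with probability greater than $1-2n^2\delta$, Algorithm~1 returns exactly $r$ vectors, and they can be ordered as $\bar a_1,\dots,\bar a_r$ so that
\[
\epsilon_A^2:=\max_{l\in[r]}\dist(a_l,\bar a_l)^2<4\beta<\Delta/8.
\]
\end{theorem}

\paragraph{Remark:}
The statement in~\cite{AAN} prints a minimum over $l$. We prove the intended, stronger version with a maximum. Also, Step~3 is printed there with $\|u-b\|$ in place of $\dist(u,b)$. Our proof covers that reading too: the output still contains $\bar a_1,\dots,\bar a_r$, and may also contain, for each $l$, one estimate of the opposite sign that obeys the same bound.

\subsection{Post-processing for binary coefficients}

For coefficients in $\{-1,0,1\}$, the following second stage is proposed in~\cite{AAN}.

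\paragraph{Algorithm 2 (RecoverCoeff).}
For each $i$, minimize $\|x\|_1$ subject to $\|y_i-\bar Ax\|\le\ecoeff$. Round the entries of the minimizer to the nearest of $-1,0,1$ to get the $i$th column of $\widehat X$. Return $\widehat A=Y\widehat X^\top(\widehat X\widehat X^\top)^{-1}$ with normalized columns.

\begin{theorem}[Exact recovery]\label{thm:exact}
In addition to (A1)--(A8), let $m=M=1$, $\Delta\le1/(400s^2)$ and $\ecoeff=s\epsilon_A$. Then, with probability at least $1-3n^2\delta$, $\widehat A$ equals $A$ up to the order and signs of its columns.
\end{theorem}

\paragraph{Remark:}
Assumption~B1 of~\cite{AAN} implies these hypotheses, so this gives their Theorem~2.2. The rounding step is written there as a sign function and analyzed as rounding. Our proof allows any $\ecoeff\in[s\epsilon_A,1/20]$.

\section{Proofs of main results}

We state the intermediate results here and deduce the theorems from them. Their proofs are in Appendix~\ref{app}. Put $p:=s/r$ and $\eta:=2s^3/r$. By (A5) and (A8),
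\begin{equation}\label{eq:num}
s^2M^2\mu\le\frac{m^2}{100},\qquad\frac{s^3}r\le\frac1{1536},\qquad32\beta<\edict^2<\frac14.
\end{equation}

\subsection{Correlation graph properties}\label{sec:graph}

\begin{lemma}[Correlation graph]\label{lem:graph}
Two samples are non-adjacent if their supports are disjoint, and adjacent if their supports share exactly one index. Moreover $\|y_i\|^2\le1.01sM^2$, and $|\ip{y_i,a_l}|\ge0.99m$ for $l\in T_i$.
\end{lemma}

Now fix $i\ne j$ and condition on values of $x_i,x_j$ for which $\{i,j\}$ is an edge. Call these two samples the \emph{anchors}, and put
\[
K:=T_i\cap T_j,\qquad U:=T_i\cup T_j.
\]
By Lemma~\ref{lem:graph}, $K$ is non-empty. A sample with support $T$ is \emph{clean}, with \emph{label} $l$, if $T\cap U=\{l\}$ and $l\in K$. Let $q$ be the probability that a fresh sample is adjacent to both anchors, and let $Q$ be its law given that event.

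\begin{lemma}[Law of a common neighbor]\label{lem:law}
We have $q\ge(1-\eta)p$ and $Q[\text{clean}]\ge1-\eta$. Under $Q[\,\cdot\mid\text{clean}]$, the label is uniform on $K$, each index outside $U$ lies in the support with probability at most $p$, and the non-zero entries still obey (A4).
\end{lemma}

Given the anchors, whether $k\in\hS$ depends on $x_k$ alone. Hence $N:=|\hS|$ is binomial with parameters $n-2$ and $q$, and \emph{given the index set $\hS$, its samples are independent with law $Q$}. In the next two propositions, probabilities are conditional on the anchors and on $\hS$.

\subsection{Correctness of Procedure 1}

We say that Procedure~1 \emph{errs} if it rejects when $|K|=1$ or accepts when $|K|\ge2$.

\begin{proposition}[Correctness of the test]\label{prop:test}
Procedure~1 errs with probability at most $e^{-\lfloor N/2\rfloor/32}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

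\begin{proposition}[Accuracy of SVD]\label{prop:svd}
If $K=\{l\}$, then with probability at least $1-(d+1)e^{-\alpha^2N}$, every top unit singular vector $u$ of $\hL$ satisfies $\dist(u,a_l)^2<4\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta\le1/2$, since otherwise the claim is empty. As $s\alpha^2\le\beta<1/128$, (A6) gives
\begin{equation}\label{eq:n}
\alpha^2np\ge4\log(d/\delta),\qquad n\ge512\,r\log(1/\delta)\ge2r.
\end{equation}

\emph{Every edge is handled correctly.}
Given the anchors and $\hS$, the failure probabilities in the two propositions sum to at most $4de^{-\alpha^2N}$. Averaging over the binomial variable $N$ gives
\[
4d\,\bigl(1-q(1-e^{-\alpha^2})\bigr)^{n-2}\le4d\,e^{-\frac34\alpha^2np}\le4d\,(\delta/d)^3\le\delta,
\]
where we used $q\ge0.99p$, $1-e^{-\alpha^2}\ge0.99\alpha^2$ and $n-2\ge0.99n$. So, except with probability $\binom n2\delta$, neither failure occurs at any edge.

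\emph{Every element has an edge.}
Fix $l$. Except with probability $(1-p)^{\lfloor n/2\rfloor}$, some $i\le n/2$ has $l\in T_i$; take the first. Given the first half of the samples, each $j>n/2$ independently has $T_i\cap T_j=\{l\}$ with probability at least $p-sp^2\ge p/2$. Such a pair is an edge by Lemma~\ref{lem:graph}. Thus an edge with $K=\{l\}$ exists except with probability $2e^{-np/6}\le2\delta$. The total failure probability is at most $\binom n2\delta+2r\delta<2n^2\delta$.

\emph{One estimate of each element is kept.}
Outside these failures, every vector computed in Step~2 is within $\varepsilon:=2\sqrt\beta$ of some $a_l$ in $\dist$, with strict inequality, and every $l$ occurs. By~\eqref{eq:num}, $\varepsilon<\min(\edict,0.2)$ and $\dist(a_k,a_l)\ge\sqrt{2-2\mu}>1.4$ for $k\ne l$. Two estimates of the same element are therefore at $\dist$ less than $2\edict$. Estimates of different elements are at $\dist$ more than $1.4-0.4>2\edict$. So Step~3 keeps exactly the first estimate of each element.

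If Step~3 uses $\|u-b\|$ instead, it still keeps each first estimate, because $\|u-b\|\ge\dist(u,b)$. It keeps at most one vector within Euclidean distance $\varepsilon$ of each of $a_l$ and $-a_l$.
\end{proof}

\subsection{Analysis of post-processing step}

This subsection is not needed for Theorem~\ref{thm:main}. The first half of the proof is the usual coherence argument for $\ell_1$ minimization, as in~\cite{DET}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
On the event of Theorem~\ref{thm:main}, choose the order and signs so that $\|\bar a_l-a_l\|\le\epsilon_A\le1/(20s)$. Then $x_i$ is feasible for the $i$th program. Write the minimizer as $x_i+w$. Feasibility of both points gives $\|\bar Aw\|\le0.1$, and minimality gives $\|w\|_1\le2\sum_{l\in T_i}|w(l)|\le2s\|w\|_\infty$. The entries of $A^\top\bar A-I$ have magnitude at most $\mu+\epsilon_A\le0.06/s$, so
\[
\|w\|_\infty\le\|A^\top\bar Aw\|_\infty+\frac{0.06}s\|w\|_1\le0.1+0.12\|w\|_\infty.
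\]
Hence $\|w\|_\infty<1/2$ and $\widehat X=X$. It remains to show that $X$ has rank $r$.

Suppose the columns revealed so far span a subspace $V$ of codimension $k$. At least $k$ standard basis vectors lie outside $V$, and the next support contains one of their indices with probability at least $k/r$. Given the support and the other entries, at most one sign at that index puts the column in $V$. So each column multiplies the expected codimension by at most $1-1/(2r)$. By~\eqref{eq:n}, $\Pb[\operatorname{rank}X<r]\le re^{-n/(2r)}\le r\delta\le n^2\delta$.
\end{proof}

\section{Discussion and Conclusion}

The guarantee of~\cite{AAN} comes down to two facts. A common neighbor of an edge almost always carries one uniformly random element shared by its endpoints. And the top eigenvector of a positive semidefinite matrix has little mass on a subspace where the matrix is small relative to its norm.

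The proof of Theorem~\ref{thm:main} uses slightly less than we assumed. Assumption (A8) enters only through $32\beta<\edict^2<1/4$, and independence within a column only through $\E[x(k)x(l)\mid T]=0$ for $k\ne l$. We have not tried to enlarge the sparsity range $s=O(\min(d^{1/4},r^{1/4}))$. Its two limits come from the worst-case inner product bound in Lemma~\ref{lem:graph} and from charging each unclean sample its full squared norm.

\appendix

\section{Proofs for clustering analysis}\label{app}

\subsection{Proofs of correlation graph properties}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
If $x$ and $x'$ each have at most $s$ non-zero entries, of magnitude at most $M$, then
\[
|\ip{Ax,Ax'}-\ip{x,x'}|\le\mu\|x\|_1\|x'\|_1\le m^2/100.
\]
For two samples, $\ip{x_i,x_j}$ vanishes when the supports are disjoint, and has magnitude at least $m^2$ when they share exactly one index. Since $0.49m^2\le\rho\le0.5m^2$, the claims about adjacency follow. For the other two, take $x=x_i$ and let $x'$ be $x_i$ or $m$ times the $l$th standard basis vector.
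\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Let $T$ be the support of a fresh sample. Two given indices both lie in $T$ with probability at most $p^2$, so the event $D=\{|T\cap U|\ge2\}$ has probability at most $2s^2p^2=\eta p$. Outside $D$, Lemma~\ref{lem:graph} shows that the sample is a common neighbor if and only if it is clean. Thus, for any $l\in K$,
\[
(1-\eta)p\le\Pb[l\in T]-\Pb[D]\le\Pb[\text{clean}]\le q\le\Pb[\text{clean}]+\eta p.
\]
This gives the bounds on $q$ and on $Q[\text{clean}]=\Pb[\text{clean}]/q$.

Clean samples are always common neighbors, so $Q[\,\cdot\mid\text{clean}]=\Pb[\,\cdot\mid\text{clean}]$. Being clean depends only on $T$, so (A4) is preserved. It is also invariant under permutations of $K$ and of $[r]\setminus U$. So the label is uniform, and an index outside $U$ is used with probability $(s-1)/(r-|U|)$. This is at most $p$ because $s|U|\le r$.
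\end{proof}

\subsection{An auxiliary tail bound}

\begin{lemma}\label{lem:tail}
Let $z_1,\dots,z_N\in\R^d$ be i.i.d., with $\|z_1\|\le1$ and $\|\E z_1z_1^\top\|\le\nu$. Put $W=\sum_kz_kz_k^\top$. Then, for $\tau>0$,
\[
\Pb\Bigl[\|W\|\ge\bigl(\tfrac74\nu+\tau\bigr)N\Bigr]\le de^{-\tau N}.
\]
\end{lemma}

With $d=1$ and $z_k\in\{0,1\}$, this bounds the number of successes in $N$ independent trials with a common success probability at most $\nu$. We call this the \emph{scalar case}.

\begin{proof}
For $B\succeq0$ and $\|z\|\le1$, put $g_i=z^\top B^iz$. In an eigenbasis of $B$, with eigenvalues $\lambda_k\ge0$,
\[
g_0g_{i+j}-g_ig_j=\frac12\sum_{k,l}z(k)^2z(l)^2(\lambda_k^i-\lambda_l^i)(\lambda_k^j-\lambda_l^j)\ge0.
\]
So $g_ig_j\le g_{i+j}$. Expand $z^\top(B+zz^\top)^kz$ into $2^k$ terms. A term with $j$ factors $B$ is a product of $g$'s whose indices sum to $j$, so it is at most $g_j$. Hence $z^\top(B+zz^\top)^kz\le z^\top(B+I)^kz$, and summing the exponential series gives
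\[
z^\top e^{t(B+zz^\top)}z\le e^t\,z^\top e^{tB}z\qquad(t\ge0).
\]
The lemma is trivial for $N=0$. Otherwise take $B=W-z_1z_1^\top$, which is independent of $z_1$, and let $\phi(t)=\E\tr e^{tW}$. Then
\[
\phi'(t)=N\,\E\bigl[z_1^\top e^{tW}z_1\bigr]\le Ne^t\,\E\bigl[z_1^\top e^{tB}z_1\bigr]\le N\nu e^t\,\E\tr e^{tB}\le N\nu e^t\phi(t),
\]
where the last step holds because the ordered eigenvalues of $B$ are at most those of $W$. Since $\phi(0)=d$, we get $\E e^{\|W\|}\le\phi(1)\le de^{(e-1)N\nu}$. Markov's inequality and $e-1<7/4$ finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

The $h=\lfloor N/2\rfloor$ tested pairs are i.i.d. Call a pair \emph{regular} if both samples are clean and they share no index outside $U$. By Lemma~\ref{lem:law}, a pair fails to be regular with probability at most $2\eta+sp\le5s^3/r<1/300$. By Lemma~\ref{lem:graph}, a regular pair is an edge exactly when its two labels agree.

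We apply the scalar case of Lemma~\ref{lem:tail} to the $h$ pairs with $\tau=1/32$, so each conclusion below fails with probability at most $e^{-h/32}$.

If $|K|=1$, labels always agree, so a pair is a non-edge with probability at most $1/300$. The fraction of non-edges is then below $\frac74\cdot\frac1{300}+\frac1{32}<\frac3{64}$, and the procedure accepts.

If $|K|\ge2$, two independent uniform labels agree with probability at most $1/2$, so a pair is an edge with probability at most $\frac12+\frac1{300}$. The fraction of edges is then below $\frac74\bigl(\frac12+\frac1{300}\bigr)+\frac1{32}<\frac{61}{64}$, and the procedure rejects.\qed

\subsection{Proof of Proposition~\ref{prop:svd}}

Put $a=a_l$ and $P=I-aa^\top$. We estimate $a^\top\hL a$ and $\|P\hL P\|$, and then apply~\eqref{eq:key}.

By Lemma~\ref{lem:law} and the scalar case of Lemma~\ref{lem:tail}, the fraction of unclean samples in $\hS$ is below $\frac74\eta+\alpha^2<0.01$, except with probability $e^{-\alpha^2N}$. A clean sample has $l$ in its support, so Lemma~\ref{lem:graph} gives
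\begin{equation}\label{eq:signal}
a^\top\hL a\ge0.99N(0.99m)^2\ge0.97Nm^2.
\end{equation}

Next let $y=Ax$ have law $Q$, and put $z=Py/\sqrt{1.01sM^2}$, so that $\|z\|\le1$. A clean sample has $Py=\sum_{k\notin U}x(k)Pa_k$. Its entries are uncorrelated by Lemma~\ref{lem:law}, and so
\[
\E\bigl[Pyy^\top P\mid\text{clean}\bigr]=\sum_{k\notin U}\E\bigl[x(k)^2\mid\text{clean}\bigr]\,Pa_ka_k^\top P\preceq pM^2\,PAA^\top P.
\]
By (A3), the right side has norm at most $sM^2\mu_1^2/d$. Unclean samples have probability at most $\eta$, so $\|\E zz^\top\|\le\mu_1^2/d+\eta$. Lemma~\ref{lem:tail} now shows that, except with probability $de^{-\alpha^2N}$,
\begin{equation}\label{eq:noise}
\|P\hL P\|<1.01sM^2N\left(\frac74\Bigl(\frac{\mu_1^2}d+\frac{2s^3}r\Bigr)+\alpha^2\right)\le3.54Nm^2\beta.
\end{equation}

Substituting~\eqref{eq:signal} and~\eqref{eq:noise} into~\eqref{eq:key} gives $\|Pu\|^2<3.7\beta<0.03$. In particular $|\ip{u,a}|>0.97$, and
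\[
\dist(u,a)^2=2-2|\ip{u,a}|=\frac{2\|Pu\|^2}{1+|\ip{u,a}|}<4\beta.
\]
This proves the proposition.\qed

\end{document}
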